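# Optimal Lagrange multipliers from an integer perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangean dual of a discrete optimization problem is polynomial-time equivalent to its Lagrangean subproblem. Chandru and Trick derived this theorem from the ellipsoid-based equivalence of optimization and separation. An elementary proof is given here, for rational input data and a finite set of subproblem solutions of polynomial encoding length. The tool is the second-order perceptron with one added rule: a violated constraint is doubled until it has a prescribed length in the current metric. The state of this procedure is integral and its analysis takes three estimates, with no volumes, enclosing bodies or round-off errors. The optimal value and multipliers are obtained exactly, and an unbounded dual is detected.

**Keywords:** Lagrangean relaxation, computational complexity, perceptron, separation oracle.

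## 1. Introduction

Lagrangean relaxation bounds the value of a discrete optimization problem by pricing some of its constraints into the objective. Each choice of multipliers gives a subproblem and a bound, and the Lagrangean dual asks for the best such bound. The main theorem of Chandru and Trick [1, Theorem 3.2] states that the dual can be solved in polynomial time exactly when the subproblem can, and that either is NP-hard exactly when the other is. The reduction of the dual to the subproblem also appears in Schrijver [2].

The proof in [1] is brief because it invokes the equivalence of optimization and separation [3–5]. The work lies in the ellipsoid method behind that equivalence. One must enclose a half-ellipsoid in a smaller ellipsoid, bound the volume of the target from below, and show that both containment and progress survive when the iterates are rounded [6].

Simpler substitutes are known. The method of Yamnitsky and Levin [7] uses simplices and avoids square roots. In Levin's account [8], the lengths of the numbers are controlled by rounding and by an extra step for simplices with long edges. The rescaling methods of Betke [9], Dunagan and Vempala [10], Chubanov [11], Dadush *et al.* [12] and Hoberg and Rothvoss [13] alternate a first-order phase with a change of metric. Chubanov's analysis already dispenses with volumes. To use these methods on a Turing machine, one must also control the precision of the rescaled data.

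In this paper we use a procedure with a single kind of update: an integer vector $v$ is added to a running sum, and $vv^T$ is added to a matrix. Nothing in it is rounded, and the bound on the lengths of its numbers takes two lines. The remainder of the proof needs only basic facts on vertices of polyhedra, Gaussian elimination and continued fractions. In particular, we do not assume that linear programming is solvable in polynomial time. No gain in running time is claimed.

The update is that of the second-order perceptron of Cesa-Bianchi *et al.* [14]. The closest analysis is Sakaue's regret bound for contextual recommendation [15], which uses the same iteration without doubling and contains versions of our first two estimates. Normalizing a constraint in the current metric, with a determinant to measure progress, is familiar from the ellipsoid method and from [12, 13]. Cai *et al.* [16] use a self-normalized rank-one update for online inverse optimization. What we believe to be new is that doubling to a fixed small length makes the second-order perceptron polynomial in exact integer arithmetic, with the short proof below. The bisection and lexicographic perturbation that finish the argument are standard [2, 6].

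Section 2 sets up the problem and analyses the procedure. Section 3 completes the proof of the theorem. Section 4 is a supplement, which treats the case where the objective of the original problem may not be changed.

## 2. Preliminaries

Numbers are rational and encoded in binary. A number or vector is *short* if its encoding length is bounded by a fixed polynomial in the input length. Bounds on the numerators and denominators of short numbers can therefore be written down in polynomial time, even when the numbers themselves are unknown. Reductions and NP-hardness are meant in the Turing sense.

### 2.1. *Lagrangean relaxation*

The underlying problem is

$$\max\{cx : Ax\le b,\ x\in X\}.\tag{P}$$

Our assumptions are those of [1], with the encoding made explicit.

**(A1)** The $m\times n$ matrix $A$ and the vectors $b$ and $c$ are part of the input.

**(A2)** The set $X$ is a non-empty finite subset of $\mathbb Q^n$, drawn from a fixed class and described implicitly. The encoding lengths of its points are polynomially bounded in the length of this description.

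The bound in (A2) is also needed in [1], where the running time depends on the size of the inequalities. An equality constraint can be written as two inequalities, so Lagrangean decomposition is covered as well.

**Definitions 2.1.** The *Lagrangean subproblem* is to maximize $\tilde cx=(c-uA)x$ over $X$, for given $u\ge0$. Its value is denoted by $\varphi(u)$. The *dual function* is $\mathcal L(u)=\varphi(u)+ub$, and the *Lagrangean dual problem* is

$$d=d(b)=\inf_{u\ge0}\mathcal L(u).\tag{D}$$

To solve (D) is to find $d$ and an optimal $u$ or, if $d=-\infty$, a *ray*. A ray is a vector $r\ge0$ with $r(b-Ax)<0$ for all $x\in X$.

We use three textbook facts [2].

**(F1)** A non-empty polyhedron containing no line has a vertex, and a linear function bounded below on it attains its minimum at a vertex. If the polyhedron lies in $\mathbb R^p$ and is defined by integer data of absolute value at most $C$, then by Cramer's rule the coordinates of its vertices have numerators and denominators at most $p!\,C^p$ in absolute value.

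**(F2)** A non-singular rational system of linear equations can be solved in polynomial time.

**(F3)** Given a rational $\alpha$ and a positive integer $B$, at most one fraction with denominator at most $B$ lies at distance less than $1/(2B^2)$ from $\alpha$. Continued fractions find it in polynomial time.

The dual is the linear program

$$d(b)=\inf\{\zeta+ub:(\zeta,u)\in Q\},$$

$$Q=\{(\zeta,u):u\ge0,\ \ \zeta\ge(c-uA)x\ \text{ for all }x\in X\}.$$

The polyhedron $Q$ is non-empty, contains no line and does not depend on $b$. Its vertices satisfy $\zeta=\varphi(u)$. By (F1) they are short, and so is $d$ when it is finite.

### 2.2. *Perceptron algorithm*

Let $H=2^h$ for an integer $h\ge1$, and let $\mathcal A\subseteq\mathbb Z^p$ be a set of vectors of Euclidean norm at most $H$. We reach $\mathcal A$ through an oracle.

**Oracle: Test** $(y)$

> Given $y\in\mathbb Q^p$, either accept $y$ or return some $a\in\mathcal A$ with $a^Ty\le0$.

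The procedure keeps an integer vector $s$ and a positive definite integer matrix $M$. We write $q(v)=v^TM^{-1}v$, always with the current $M$.

**Procedure: Perceptron** $(p,h)$

> **0. Initialize:** $k:=40ph$, $\ N:=2kH^2$, $\ M:=NI$, $\ s:=0$.
>
> **1. Repeat $k^2$ times:**
> - Call Test on $y:=M^{-1}s$. If $y$ is accepted, halt and output $y$.
> - Let $v$ be the vector returned. If $v=0$, go to step 2.
> - While $q(v)<1/(8k)$, set $v:=2v$.
> - Update $s:=s+v$ and $M:=M+vv^T$.
>
> **2. Halt** and report failure.

**Theorem 2.2.** *Apart from the work of the oracle, Perceptron takes a number of bit operations polynomial in $p$ and $h$. If some $z\in\mathbb R^p$ satisfies $\|z\|\le H$ and $a^Tz\ge1$ for all $a\in\mathcal A$, then Perceptron outputs an accepted vector.*

**Proof:** An update increases $M$ in the positive semidefinite order, so it can only decrease the form $q$. In particular, $q(a)\le H^2/N=1/(2k)$ for all $a\in\mathcal A$. Doubling $v$ multiplies $q(v)$ by four. Hence, just before each update,

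$$\frac1{8k}\le q(v)\le\frac1{2k}.\tag{1}$$

If $\lambda$ is the largest eigenvalue of $M$, then $\|v\|^2\le\lambda q(v)\le\lambda$, so an update at most doubles $\lambda$. The integers in $M$, $v$ and $s$ therefore have $O(k^2)$ bits, and each round has $O(k^2)$ doublings. With (F2), this proves the first assertion.

Now suppose that $z$ exists but the procedure fails. Since $0\notin\mathcal A$, it makes $k^2$ updates, with vectors $v_1,\dots,v_{k^2}$.

*The sum stays small.* Just before an update we have $v^Ty\le0$, so

$$q(s+v)=q(s)+2v^Ty+q(v)\le q(s)+\frac1{2k}.$$

Since $q$ never increases, at the end of the run

$$q(s)\le\frac k2\qquad\text{and}\qquad q(v_i)\le\frac1{2k}\quad\text{for all }i.\tag{2}$$

*The matrix stays small.* For the final $M$, put

$$\alpha_i=v_i^Tz>0,\qquad Z=z^TMz=N\|z\|^2+\sum_i\alpha_i^2 .$$

The Cauchy–Schwarz inequality gives $w^Tz\le\sqrt{q(w)Z}$ for every $w$. Using $\sum_i\alpha_i=s^Tz$ and (2), we get

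$$\sum_i\alpha_i^2\le\Big(\max_i\alpha_i\Big)\,s^Tz\le\sqrt{\frac Z{2k}}\,\sqrt{\frac{kZ}2}=\frac Z2 .$$

Thus $\sum_i\alpha_i^2\le N\|z\|^2\le NH^2$. Every $a\in\mathcal A$ satisfies $\|a\|\le H\,a^Tz$, and doubling preserves this inequality. It follows that $\sum_i\|v_i\|^2\le NH^4$, so every eigenvalue of $M$ is at most $N(1+H^4)<NH^5$. Therefore

$$\det M<N^pH^{5p}.\tag{3}$$

*The determinant grows.* An update multiplies $\det M$ by $1+q(v)$. By (1) and the inequality $(1+1/(8k))^{8k}\ge2$,

$$\det M\ge N^p\Big(1+\frac1{8k}\Big)^{k^2}\ge N^p\,2^{k/8}=N^pH^{5p}.$$

This contradicts (3). □

## 3. Perceptron method solves the Lagrangean dual

One run of the procedure compares $d$ with a given threshold.

**Lemma 3.1.** *Given a rational $\theta$ and an oracle for the subproblem, one can in polynomial time find $u\ge0$ with $\mathcal L(u)<\theta$, or conclude that $d\ge\theta$.*

**Proof:** Let $p=m+1$. Let $\mathcal A$ consist of the $p$ unit vectors and the vectors

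$$(\theta-cx,\ Ax-b),\qquad x\in X,$$

each multiplied by the product of its positive denominators. These vectors are short.

We answer Test at $y=(\tau,w)$ as follows. If some coordinate of $y$ is not positive, return the corresponding unit vector. Otherwise solve the subproblem at $u=w/\tau$, obtaining a maximizer $x$. Accept if $\mathcal L(u)<\theta$. If not, return the vector belonging to $x$. Its product with $y$ is a positive multiple of $\theta-\mathcal L(u)\le0$, as required.

Suppose that $d<\theta$. By continuity, $\mathcal L(u)<\theta$ for some $u$ with all coordinates positive. A large multiple of $(1,u)$ then lies in the polyhedron

$$\{z:a^Tz\ge1\text{ for all }a\in\mathcal A\}.$$

This polyhedron is contained in the positive orthant, so by (F1) it has a short vertex $z$. We may thus fix in advance a polynomially bounded $h$ for which Theorem 2.2 guarantees acceptance whenever $d<\theta$. Acceptance supplies the required $u$, and failure shows that $d\ge\theta$. □

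The next lemma recovers an optimal solution from optimal values. It serves in both directions of the theorem.

**Lemma 3.2.** *Let $V\subseteq\mathbb Q^p$ be finite and non-empty, let $f:V\to\mathbb Q$, and let $K\ge1$. Suppose that, for each of the functions $f(v),v_1,\dots,v_p$ on $V$, any two distinct values differ by at least $1/K$ and at most $K$. Put $\varepsilon=1/(3K^2)$ and*

$$\mu_i=\min_{v\in V}\big(f(v)+\varepsilon v_1+\dots+\varepsilon^iv_i\big),\qquad i=0,\dots,p.$$

*Then the vector with coordinates $(\mu_i-\mu_{i-1})/\varepsilon^i$, $i=1,\dots,p$, belongs to $V$ and minimizes $f$.*

**Proof:** Let $v^*$ minimize $(f(v),v_1,\dots,v_p)$ lexicographically. Compare the sum defining $\mu_i$ at some $v\in V$ with the same sum at $v^*$. If any terms differ, let $\varepsilon^j$ be the weight of the first that does. This term favours $v^*$ by at least $\varepsilon^j/K$. The later terms together differ by at most $\varepsilon^jK\varepsilon/(1-\varepsilon)\le\varepsilon^j/(2K)$. So $v^*$ attains every $\mu_i$, and $\mu_i-\mu_{i-1}=\varepsilon^iv_i^*$. □

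When the points of $V$ and the values of $f$ are short, a short $K$ can be chosen in advance. We now obtain the theorem of Chandru and Trick.

**Theorem 3.3.** *Under (A1) and (A2), the Lagrangean dual problem and the Lagrangean subproblem are polynomial-time reducible to each other. This remains true if, for either problem, only the optimal value is requested. Hence one is solvable in polynomial time if and only if the other is, and one is NP-hard if and only if the other is.*

**Proof:** We give a cycle of four reductions, none of which changes $X$.

*Subproblem solutions give dual values.* Choose a short positive integer $B$ that bounds $|cx|$ on $X$ and also, if $d$ is finite, the absolute values of its numerator and denominator. Apply Lemma 3.1 with $\theta=-B$. If it yields $u$, then

$$u(b-Ax)<-B-cx\le0\qquad\text{for all }x\in X,$$

so $u$ is a ray and $d=-\infty$. Otherwise $d\in[-B,B]$. Bisection, with $O(\log B)$ further uses of Lemma 3.1, locates $d$ with error less than $1/(2B^2)$. Then (F3) gives $d$ exactly.

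*Dual values give optimal multipliers.* Suppose that $d$ is finite. Apply Lemma 3.2 with $f=\mathcal L$ and with $V$ the set of $u$-parts of the vertices of $Q$. Increasing $b$ keeps the dual value finite, so by (F1)

$$\mu_i=d\big(b+(\varepsilon,\dots,\varepsilon^i,0,\dots,0)^T\big).$$

These $m+1$ dual values determine an optimal $u$.

*Dual values give subproblem values.* Given $\tilde c$, take it as the objective of (P), and choose a short $b$ with $Ax\le b$ for all $x\in X$. Then $u=0$ is optimal in (D), and $d=\max_{x\in X}\tilde cx$.

*Subproblem values give subproblem solutions.* Apply Lemma 3.2 with $V=X$ and $f(x)=-\tilde cx$. Each $-\mu_i$ is the maximum of a short linear objective over $X$, so $n+1$ subproblem values determine a maximizer.

The first two steps solve (D), including the ray in the unbounded case, from subproblem solutions. The last two obtain subproblem solutions from the values of either problem. □

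## 4. A Turing reduction with the objective fixed

The reduction from subproblem solutions to the solution of (D) asks only about objectives $c-uA$ with $u\ge0$. It therefore applies to any particular family of relaxations.

The converse needs some freedom in the data, unless P = NP. Let $X$ consist of the incidence vectors of the stable sets of a graph, and fix $A=I$ and $b=0$. Then $d=0$ and $u_j=\max(c_j,0)$ is optimal, while the subproblem at $u=0$ is NP-hard.

In [1] this freedom enters through the optimization–separation equivalence, which allows arbitrary linear objectives over the dual polyhedron. That amounts to varying $b$, and what the argument there recovers is the value of the subproblem. Our converse in Section 3 varied $c$ as well. We now show that varying $b$ is enough.

**Theorem 4.1.** *Let the triples $(X,A,c)$ range over any family satisfying (A1) and (A2). Solving (D) for arbitrary rational $b$, in the sense of Definitions 2.1, is polynomial-time equivalent to computing $\varphi(u)$ for arbitrary rational $u\ge0$.*

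**Proof:** Suppose that $\varphi$ can be computed. Given $u\ge0$, apply Lemma 3.2 with

$$V=\{Ax:x\in X\},\qquad f(v)=-\max\{(c-uA)x:x\in X,\ Ax=v\}.$$

Here $\mu_i=-\varphi(u+(\varepsilon,\dots,\varepsilon^i,0,\dots,0))$. We obtain $Ax$, and hence $cx=\varphi(u)+uAx$, for some maximizer $x$. This is all that Lemma 3.1 uses, so the first two steps in the proof of Theorem 3.3 solve (D).

Conversely, suppose that (D) can be solved. Fix $\bar u\ge0$, and let $\bar x$ be an unknown maximizer at $\bar u$. Choose a short positive integer $B$ bounding, in absolute value, the entries of $A\bar x$ and the numerator and denominator of $\varphi(\bar u)$. By bisection and (F3), it suffices to decide whether $\varphi(\bar u)>\theta$ for a given rational $\theta$.

Put $\psi(\beta)=d(\beta)-\bar u\beta$, and call $y=(\tau,w)$ *good* if $\tau>0$ and $\psi(w/\tau)>\theta$. Since $\psi\le\varphi(\bar u)$, a good vector proves that $\varphi(\bar u)>\theta$.

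*If $\varphi(\bar u)>\theta$, there is a cube of good vectors.* In this case $\varphi(\bar u)-\theta\ge1/(Bt)$, where $t$ is the denominator of $\theta$. For $\beta\ge A\bar x$ we have $d(\beta)\ge c\bar x$, and so

$$\psi(\beta)\ge\varphi(\bar u)-\bar u(\beta-A\bar x).$$

Hence $\psi>\theta$ on $A\bar x+[0,\rho]^m$, where $\rho=1/(Bt(1+\|\bar u\|_1))$. Put

$$z=\sigma\big(1,\ A\bar x+\tfrac\rho2\mathbf 1\big),\qquad\sigma=1+2(B+2)/\rho .$$

Changing each coordinate of $z$ by at most 1 changes each ratio $w_j/\tau$ by at most $(B+2)/(\sigma-1)=\rho/2$. Thus every point of $z+[-1,1]^{m+1}$ is good. The integer $R=\lceil\sigma(1+m(B+1))\rceil$ is short, is computable without $\bar x$, and bounds $\|z\|_1$.

*The oracle.* Accept $y=(\tau,w)$ if it is good. Otherwise we find a vector $g$ with $g^Ty\le0<g^Ty'$ for every good $y'$. If $\tau\le0$, take the first unit vector. If $\tau>0$, solve (D) at $\beta=w/\tau$ and distinguish two cases.

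- If an optimal $u$ is returned, put $\gamma=u-\bar u$. Then $\psi(\beta')\le\psi(\beta)+\gamma(\beta'-\beta)$ for all $\beta'$.
- If a ray $r$ is returned, put $\gamma=r$. Then $r$ is also a ray for every $\beta'$ with $\gamma(\beta'-\beta)\le0$.

In both cases $\psi(\beta')>\theta$ implies $\gamma(\beta'-\beta)>0$, so $g=(-\gamma\beta,\gamma)$ has the required property.

If $g=0$, no vector is good and we conclude that $\varphi(\bar u)\le\theta$. Otherwise scale $g$ so that $\|g\|_1=R+1$. Return the integer vector $a$ with $a_j=\lfloor g_j\rfloor$ if $y_j\ge0$, and $a_j=\lceil g_j\rceil$ if $y_j<0$. Then $a^Ty\le0$ and $\|a\|\le R+m+2$.

If $\varphi(\bar u)>\theta$, then $z-\operatorname{sign}(g)$ is good, so $g^Tz>R+1$ and

$$a^Tz\ge g^Tz-\|z\|_1>1.$$

By Theorem 2.2, with $H$ the least power of two that is at least $R+m+2$, Perceptron finds a good vector exactly when $\varphi(\bar u)>\theta$. □

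## 5. Conclusion

The equivalence of the Lagrangean dual and its subproblem follows from three estimates for an integer perceptron, together with standard bisection and perturbation. The price of the short proof is a bound of $O(p^2h^2)$ oracle calls per run, quadratic in the precision $h$, where the ellipsoid bound is linear in $h$.

Two questions remain. One is whether the dependence on $h$ can be made linear without lengthening the proof. The other is how the doubling rule performs on practical relaxations, such as the 1-tree relaxation tested in [1].

## References

1. CHANDRU, V. AND TRICK, M. A. The search for optimal Lagrange multipliers, *J. Indian Inst. Sci.*, 1998, **78**, 131–151.
2. SCHRIJVER, A. *Theory of linear and integer programming*, Wiley, 1986.
3. GRÖTSCHEL, M., LOVÁSZ, L. AND SCHRIJVER, A. The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, 1981, **1**, 169–197.
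4. KARP, R. M. AND PAPADIMITRIOU, C. H. On linear characterizations of combinatorial optimization problems, *Proc. 21st IEEE Symp. on Foundations of Computer Science*, 1980.
5. PADBERG, M. W. AND RAO, M. R. *The Russian method; I, II, III*, Working Papers, New York University, 1980.
6. GRÖTSCHEL, M., LOVÁSZ, L. AND SCHRIJVER, A. *Geometric algorithms and combinatorial optimization*, Springer-Verlag, 1988.
7. YAMNITSKY, B. AND LEVIN, L. A. An old linear programming algorithm runs in polynomial time, *Proc. 23rd IEEE Symp. on Foundations of Computer Science*, 1982, 327–328.
8. LEVIN, L. A. Climbing LP algorithms, arXiv:2101.00101, 2021.
9. BETKE, U. Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem, *Discrete Comput. Geom.*, 2004, **32**, 317–338.
10. DUNAGAN, J. AND VEMPALA, S. A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Programming*, 2008, **114**, 101–114.
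11. CHUBANOV, S. A polynomial algorithm for linear feasibility problems given by separation oracles, *Optimization Online*, 2017.
12. DADUSH, D., VÉGH, L. A. AND ZAMBELLI, G. Rescaling algorithms for linear conic feasibility, arXiv:1611.06427, 2016.
13. HOBERG, R. AND ROTHVOSS, T. An improved deterministic rescaling for linear programming algorithms, arXiv:1612.04782, 2016.
14. CESA-BIANCHI, N., CONCONI, A. AND GENTILE, C. A second-order perceptron algorithm, *SIAM J. Computing*, 2005, **34**, 640–668.
15. SAKAUE, S. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness, arXiv:2603.20826, 2026.
16. CAI, Y., GUPTA, A., GUPTA, V., GURUGANESH, G., JIANG, Y., LIAW, C., MEHTA, A., PAES LEME, R., VELEGKAS, G. AND WANG, D. Efficient online inverse optimization with $O(d)$ regret, arXiv:2609.13440, 2026.
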